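\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Qf}{\mathrm{Q}}
\newcommand{\Cp}{\mathrm{C}}
\newcommand{\Vd}{\mathrm{V}}
\newcommand{\Id}{\mathrm{I}_n}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}
\title{Second-Order Limits of Input Quantization for Identification via AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The converse for the second-order identification capacity of the Additive White Gaussian Noise Channel (AWGNC) replaces the inputs of length $n$ by a finite alphabet. We determine how small this alphabet can be when it is fixed before the code. The sender may quantize at random, and the receiver may apply any code-independent front end before the original decoders. Let $P$ be the power and $\Vd$ the dispersion, and put $\Delta=\frac{nP}{2}m^{-2/n}$. For $\log n\ll\Delta=\mathrm{O}(\sqrt n)$, the best $m$-point quantizer raises the worst-case type-I error from $\varepsilon$ to $\Qf\big(\Qf^{-1}(\varepsilon)-(1+\mathrm{o}(1))\Delta/\sqrt{n\Vd}\big)$. Codes of second-order optimal size attain this worst case. Consequently, the smallest alphabet that reproduces the channel within a fixed total variation distance has $\log m=\frac n4\log n+\mathrm{O}(n)$, and we find the linear term exactly. Deterministic quantizers need $\log m=\frac n2\log n+\mathrm{O}(n)$.
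\end{abstract}

\begin{IEEEkeywords}
randomized identification, AWGN channels, quantization, channel dispersion, channel simulation.
\end{IEEEkeywords}

\section{Introduction}
Many signals in networks of sensors, vehicles and machines are alarms or wake-up calls. A receiver then only has to decide whether it is the one being called. Ahlswede and Dueck \cite{AD} formalized this task as identification (ID). They showed that a randomized encoder supports a number of messages that is doubly exponential in the blocklength.

Han and Verd\'u \cite{HV} bounded the number of messages through channel resolvability, and Watanabe \cite{Wat} obtained the second-order term for discrete memoryless channels. Both arguments count distributions on a finite input alphabet, so continuous inputs need an additional step \cite{Han,Bur}. For the AWGNC, Han \cite{Han} quantized the inputs with small cubes. Liu, Li, Zhang, Wang, Yan and Ma \cite{Liu} used $e^{n^2+\mathrm{O}(n)}$ sectors of the power shell to obtain the second-order ID capacity. In both works, one quantizer serves every code. This paper asks how far such a quantizer can be improved.

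Finite approximations of Gaussian inputs have been studied for other purposes. The constellation size needed to approach capacity is treated in \cite{WV,BD}, and the best finite approximation of a Gaussian mixture in \cite{MWY}. There the points are chosen for one target distribution or one objective, whereas ours must serve all input distributions. Comparing channels through pre- and post-processing goes back to Shannon \cite{Sha}; see also \cite{Rag}. The work closest to ours is on channel simulation without shared randomness \cite{Wyn,Cuff,Had}. It concerns first-order rates, and we will see that no alphabet of finite rate suffices here. Second-order results on channel conversion with non-signaling assistance appear in \cite{OB}.

In deterministic identification over the AWGNC, $\log N$ is itself of order $n\log n$. The coefficient $\frac14$ was achieved in \cite{Sal}, and the optimal coefficient $\frac12$ was established in \cite{Col}. Our coefficient $\frac14$ comes from the same $\sqrt n$ fluctuation of the noise energy as the one in \cite{Sal}, but for quantization it is optimal.

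We allow randomized quantization at the sender and an arbitrary front end at the receiver. Both are fixed before the code and share no randomness, and the decoding regions are kept. Our contributions are the following.
\begin{enumerate}
\item For $\log n\ll\Delta=\mathrm{O}(\sqrt n)$, where $\Delta=\frac{nP}{2}m^{-2/n}$, we construct an $m$-point quantizer that costs every ID code at most $(1+\mathrm{o}(1))\Delta$ nats, in the sense of Theorem~\ref{th1}.
\item In the same range, we prove that every $m$-point quantizer costs some ID code of second-order optimal size at least $(1-\mathrm{o}(1))\Delta$ nats.
\item We determine the first two terms of the minimal $\log m$ at a fixed approximation error. The second term is governed by the channel dispersion.
\end{enumerate}

Section II recalls identification and defines quantizers. Section III states and proves the results, and Section IV concludes. Table~\ref{tab} compares the alphabet sizes.

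\begin{table*}
\caption{Alphabet sizes in this work and in \cite{Liu}. Here $\xi\in(0,1)$ is fixed and $z=\Qf^{-1}(\frac{1-\xi}{2})$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\hline
 & Sender & Front end & Error & $\log m$\\
\hline
\cite{Liu}, angle $e^{-n}$ & deterministic & none & exponentially small & $n^2+\mathrm{O}(n)$, sufficient\\
\cite{Liu}, angle retuned & deterministic & none & $\xi$ & $\frac32 n\log n+\mathrm{O}(n)$, sufficient\\
Theorem~\ref{th2}(iii) & deterministic & none & $\xi$ & $\frac n2\log n+\frac n2\log\frac{P}{4z^2}+\mathrm{O}(\log n)$, optimal\\
Theorem~\ref{th2}(ii) & randomized & none & $\xi$ & $\frac n4\log n+\frac n2\log\frac{P}{4z\sqrt{P/(2P+1)}}+\mathrm{o}(n)$, optimal\\
Theorem~\ref{th2}(i) & randomized & arbitrary & $\xi$ & $\frac n4\log n+\frac n2\log\frac{P}{4z\sqrt{\Vd}}+\mathrm{o}(n)$, optimal\\
\hline
\end{tabular}
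\end{table*}

\textit{Notation Conventions:} Logarithms are natural, and $x,y,v$ denote vectors in $\mathbb R^n$. The vector $Z$ has law $\mathcal N(0,\Id)$, and $\varphi_x$ is the density of $\mathcal N(x,\Id)$. The standard normal tail function is $\Qf$. We write $\tv(P_1,P_2)=\sup_E|P_1(E)-P_2(E)|$, which is half the distance used in \cite{Liu}. Products of distributions and Markov kernels are read from left to right. The power $P>0$ is fixed, $n$ is sufficiently large, and $c$ denotes constants independent of $n$.

\section{Background}
\subsection{Identification via Channels}
The channel is $W(\cdot|x)=\mathcal N(x,\Id)$ with inputs in $\mathcal X=\{x:\|x\|^2\le nP\}$. Its capacity and dispersion \cite{PPV} are
\[
\Cp=\tfrac12\log(1+P),\qquad \Vd=\frac{P(P+2)}{2(P+1)^2}.
\]
An $(n,N,\varepsilon,\delta)$-ID code consists of distributions $Q_i$ on $\mathcal X$ and sets $\mathcal D_i\subset\mathbb R^n$, $1\le i\le N$, with
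\begin{align*}
\mathrm{P_I}&=\max_i Q_iW(\mathcal D_i^c)\le\varepsilon,\\
\mathrm{P_{II}}&=\max_{i\ne j}Q_iW(\mathcal D_j)\le\delta.
\end{align*}
For fixed $\varepsilon\in(0,1)$ and $\delta=1/n$, the theorem of \cite{Liu} gives the largest size $N^*$ as
\begin{equation}
\log\log N^*=n\Cp-\sqrt{n\Vd}\,\Qf^{-1}(\varepsilon)+\mathrm{O}(\log n).\label{eq:liu}
\end{equation}
We use \eqref{eq:liu} only to interpret our results.

\subsection{Resolvability and Quantization}
Resolvability replaces each encoder by a uniform distribution on $M$ inputs. If these inputs are then moved to an alphabet of $m$ points, at most $m^M$ encoders remain. This is how \cite{Han,Liu} arrive at
\begin{equation}
\log\log N\le\log M+\log\log m.\label{eq:count}
\end{equation}
The move must nearly preserve the probability of every decoding region under every encoder. The following definition allows a wide class of such moves.

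\begin{definition}
An \emph{$m$-point quantizer} consists of a set $\mathcal V\subset\mathcal X$ with $|\mathcal V|\le m$, a Markov kernel $T$ from $\mathcal X$ to $\mathcal V$, and a Markov kernel $F$ from $\mathbb R^n$ to $\mathbb R^n$, called the \emph{front end}. The quantized channel is $\Wt=TWF$, and the \emph{error} of the quantizer is
\[
\sup_{x\in\mathcal X}\tv\big(\Wt(\cdot|x),W(\cdot|x)\big).
\]
For an ID code, $\widetilde{\mathrm P}_{\mathrm I}$ and $\widetilde{\mathrm P}_{\mathrm{II}}$ are its error probabilities with $\Wt$ in place of $W$.
\end{definition}

By convexity, the error equals $\sup_Q\tv(Q\Wt,QW)$. The quantizers of \cite{Han,Liu} have a deterministic $T$ and no front end, meaning that $F$ is the identity.

\subsection{Gaussian Estimates}
Let $q$ denote both the law $\mathcal N(0,(1+P)\Id)$ and its density, and put $i(x;y)=\log(\varphi_x(y)/q(y))$. Let $\nu$ be uniform on the thin shell
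\[
\mathcal S=\{x:nP-1\le\|x\|^2\le nP\}.
\]
We often use that a ball of radius $r$ in $\mathbb R^D$ has volume at most $(2\pi er^2/D)^{D/2}$.

\begin{lemma}\label{lem:gauss}
(i) Let $A=a\|Z\|^2+\langle h,Z\rangle$ have variance $s^2=2na^2+\|h\|^2>0$. Then, with an absolute constant $c$,
\[
\sup_t|\Pr(A\ge an+ts)-\Qf(t)|\le c/\sqrt n.
\]
(ii) Uniformly in $x\in\mathcal X$ and in $t$ from a bounded interval,
\[
\Pr\big(i(x;x+Z)\ge n\Cp+t\sqrt{n\Vd}\big)\le\Qf(t)+\mathrm{O}(n^{-1/2}).
\]
For $x\in\mathcal S$ the left side equals $\Qf(t)+\mathrm{O}(n^{-1/2})$.

(iii) The density of $\nu$ is at most $n(2\pi eP)^{-n/2}$, and $\nu W\le nq$.
\end{lemma}

\begin{proof}
(i) Rotate $h$ so that its coordinates are equal. Then $A$ is a sum of $n$ i.i.d.\ quadratic polynomials in standard normal variables. Their standardized third absolute moment is bounded by an absolute constant, so the Berry--Esseen theorem applies.

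(ii) We have
\[
i(x;x+Z)=n\Cp+\frac{\|x\|^2+2\langle x,Z\rangle-P\|Z\|^2}{2(1+P)}.
\]
With $D=nP-\|x\|^2\ge0$, the mean is $n\Cp-D/(2+2P)$ and the variance is $n\Vd-D/(1+P)^2$. The standard deviation is therefore $\sqrt{n\Vd}-\mathrm{O}(D/\sqrt n)$. For large $n$, the threshold is at least $t$ standard deviations above the mean. If $D\le1$, it is $t+\mathrm{O}(n^{-1/2})$ standard deviations above it. Now apply (i).

(iii) The shell holds a fraction of $\mathcal X$ that tends to $1-e^{-1/(2P)}$, and $\mathrm{vol}(\mathcal X)\sim(2\pi eP)^{n/2}/\sqrt{\pi n}$. This gives the first bound. The density of $\mathcal N(0,P\Id)$ is at least $(2\pi eP)^{-n/2}$ on $\mathcal X$, which gives the second.
\end{proof}

\section{Second-Order Limits of Quantization for the AWGNC}
For an alphabet size $m=m_n$, define
\begin{equation}
\Delta=\frac{nP}{2}\,m^{-2/n},\qquad \mu=\frac{\Delta}{\sqrt{n\Vd}}.\label{eq:Delta}
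\end{equation}
In the achievability part, we make the quantization error act as additional Gaussian noise, and we correct it in part by a gain at the receiver. In the converse part, we show that several independent inputs with the same quantized value are far apart. A single output of the front end can then rarely be accepted for all of them.

\begin{theorem}\label{th1}
Fix $\varepsilon\in(0,1)$. Assume that $\Delta/\log n\to\infty$ and $\Delta=\mathrm{O}(\sqrt n)$.

(a) There are $m$-point quantizers under which every $(n,N,\varepsilon,\delta)$-ID code satisfies
\begin{equation}
\widetilde{\mathrm P}_{\mathrm I}\le\Qf\big(\Qf^{-1}(\varepsilon)-(1+\mathrm{o}(1))\mu\big).\label{eq:ach}
\end{equation}
If $\delta$ is fixed, the same bound holds for $\widetilde{\mathrm P}_{\mathrm{II}}$ with $\delta$ in place of $\varepsilon$. If $\delta\to0$, then $\widetilde{\mathrm P}_{\mathrm{II}}\to0$. These quantizers do not depend on $\varepsilon$ or $\delta$.

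(b) For every sequence of $m$-point quantizers, there are $(n,N,\varepsilon,1/n)$-ID codes with
\begin{equation}
\log\log N\ge n\Cp-\sqrt{n\Vd}\,\Qf^{-1}(\varepsilon)-\mathrm{O}(\log n)\label{eq:size}
\end{equation}
in which every message $i$ satisfies
\begin{equation}
Q_i\Wt(\mathcal D_i^c)\ge\Qf\big(\Qf^{-1}(\varepsilon)-(1-\mathrm{o}(1))\mu\big).\label{eq:conv}
\end{equation}
The $\mathrm{o}(1)$ terms are uniform over codes and quantizers.
\end{theorem}

By \eqref{eq:liu}, an unquantized code with the error probability in \eqref{eq:conv} could have a value of $\log\log N$ larger by $(1+\mathrm{o}(1))\Delta$. In this sense quantization costs $\Delta$ nats. The next theorem gives the resulting alphabet sizes.

\begin{theorem}\label{th2}
Fix $\xi\in(0,1)$ and put $z=\Qf^{-1}(\frac{1-\xi}{2})$. Let $m^*$ be the least $m$ for which an $m$-point quantizer in the given class has error at most $\xi$.

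(i) Among all quantizers,
\begin{equation}
\log m^*=\frac n4\log n+\frac n2\log\frac{P}{4z\sqrt{\Vd}}+\mathrm{o}(n).\label{eq:mstar}
\end{equation}

(ii) Without a front end, \eqref{eq:mstar} holds with $\Vd$ replaced by $\Vd_0=P/(2P+1)<\Vd$.

(iii) With a deterministic $T$ and no front end,
\[
\log m^*=\frac n2\log n+\frac n2\log\frac{P}{4z^2}+\mathrm{O}(\log n).
\]

(iv) With a deterministic $T$ and an arbitrary front end, $\log m^*=\frac n2\log n+\mathrm{O}(n)$.
\end{theorem}

\begin{remark}
By (i), the smallest error tends to zero if and only if $m^{1/n}/n^{1/4}\to\infty$. It tends to one if this ratio tends to zero, which includes every alphabet of size $e^{\mathrm{O}(n)}$. The term $\log\log m$ in \eqref{eq:count} is $2\log n+\mathrm{o}(1)$ for the quantizer of \cite{Liu}. No quantizer with error bounded away from one brings it below $\log n+\log\log n-\mathrm{O}(1)$.
\end{remark}

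We prove the two parts of Theorem~\ref{th1} and then deduce Theorem~\ref{th2}. Until then, $\Delta$ satisfies the assumptions of Theorem~\ref{th1}.

\medskip
\noindent\emph{Proof of achievability.} Set $\eta=n^{-1/4}$ and
\begin{gather*}
\sigma^2=\frac{2\Delta}{n}e^{2\eta},\qquad
\kappa=\eta+\sqrt{\frac{8P\log n}{n\sigma^2}},\\
a=\sqrt{1-(1+\kappa)\sigma^2/P}.
\end{gather*}
Then $\kappa\to0$, $n\sigma^2=\mathrm{O}(\sqrt n)$ and $(P/\sigma^2)^{n/2}=me^{-n\eta}$.

\medskip
\noindent\textbf{Step 1.} We realize the map $x\mapsto ax+\sigma Z$ on a finite alphabet, as seen through the channel. We use the likelihood encoder and soft covering \cite{Wyn,Cuff}, made uniform in $x$.

\begin{lemma}\label{lem:alphabet}
There are $\mathcal V\subset\mathcal X$ with $|\mathcal V|\le m$ and a kernel $T$ such that, for all $x\in\mathcal X$,
\[
\tv\big(TW(\cdot|x),\,\mathcal N(ax,(1+\sigma^2)\Id)\big)\le4/n.
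\]
\end{lemma}

\begin{proof}
Fix $x\in\mathcal X$, and let $g_x$ be the density of the target law. With probability at least $1-2/n$,
\[
\langle x,Z\rangle\le\sqrt{2nP\log n},\qquad \big|\|Z\|^2-n\big|\le n\eta.
\]
On this event $\|ax+\sigma Z\|^2\le nP$, by the choice of $\kappa$. Hence $\mathcal N(ax,\sigma^2\Id)$ gives mass at least $1-2/n$ to
\[
\mathcal T=\big\{v\in\mathcal X:\big|\|v-ax\|^2-n\sigma^2\big|\le n\sigma^2\eta\big\}.
\]
Let $w$ be the density of its restriction to $\mathcal T$, taken with respect to the uniform distribution on $\mathcal X$. Then
\[
w\le\frac{(2\pi eP)^{n/2}}{(2\pi\sigma^2)^{n/2}}\,e^{-(1-\eta)n/2}=me^{-n\eta/2}.
\]

Draw $m_0=\lfloor m/n^2\rfloor$ independent uniform points $v_j$ from $\mathcal X$, and put $g=m_0^{-1}\sum_jw(v_j)\varphi_{v_j}$. We have $\|\mathbb Eg-g_x\|_1\le2/n$. Since $\int\varphi_v^2/\varphi_{ax}=e^{\|v-ax\|^2}$, the Cauchy--Schwarz inequality gives
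\begin{align*}
\mathbb E\|g-\mathbb Eg\|_1^2
&\le\mathbb E\int\frac{(g-\mathbb Eg)^2}{\varphi_{ax}}\\
&\le\frac{m}{m_0}\,e^{-n\eta/2+2n\sigma^2}\le\frac1{2n^2}.
\end{align*}
Thus $\|g-g_x\|_1\le3/n$ with probability at least $\frac12$. In that case, choosing $v_j$ with probability proportional to $w(v_j)$ gives an output law within total variation distance $3/n$ of $g_x$.

Take a $(1/n)$-net of $\mathcal X$ with fewer than $2^{n^2}$ points, and draw $n^2$ independent lists of $m_0$ points. A given net point fails on all lists with probability at most $2^{-n^2}$. So some realization has a successful list for every net point. Let $\mathcal V$ be the union of the lists. The kernel $T$ moves $x$ to a nearest net point and then samples from a list that is successful for that point. The first move changes the target law by at most $1/n$.
\end{proof}

\noindent\textbf{Step 2.} Let the front end multiply its input by
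\[
b=1-\frac{\sigma^2}{2(P+2)}.
\]
Then $\Wt(\cdot|x)$ is within $4/n$ of $\mathcal N((1-\alpha)x,(1+\beta)\Id)$, where $1-\alpha=ab$ and $1+\beta=b^2(1+\sigma^2)$. Expanding in $\sigma^2$ gives
\[
\alpha\sim\frac{(P+1)\sigma^2}{P(P+2)},\qquad\beta\sim\frac{(P+1)\sigma^2}{P+2}.
\]
Consequently,
\begin{equation}
s_0^2:=nP\alpha^2+\frac{n\beta^2}{2}\sim\frac{n\sigma^4}{4\Vd}\sim\mu^2.\label{eq:s0}
\end{equation}

For $s\ge0$, put $f_s(p)=\Qf(\Qf^{-1}(p)-s)$ for $0\le p<1$, and $f_s(p)=1$ for $p\ge1$. This function is nondecreasing and concave, because its derivative on $(0,1)$ is $\exp(s\Qf^{-1}(p)-s^2/2)$.

\begin{lemma}\label{lem:roc}
For all $x\in\mathcal X$ and all measurable $E$,
\begin{equation}
\Wt(E|x)\le f_{s_0}\big(W(E|x)+c/\sqrt n\big)+c/\sqrt n.\label{eq:roc}
\end{equation}
\end{lemma}

\begin{proof}
We may replace $\Wt(\cdot|x)$ by the Gaussian law above. Its likelihood ratio against $W(\cdot|x)$ is an increasing function of
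\[
A(y)=\tfrac\beta2\|y-x\|^2-\alpha\langle x,y-x\rangle.
\]
Put $s^2=\alpha^2\|x\|^2+n\beta^2/2\le s_0^2$. By the Neyman--Pearson lemma, it suffices to consider $E=\{A\ge n\beta/2+ts\}$. Lemma~\ref{lem:gauss}(i) gives $W(E|x)\ge\Qf(t)-c/\sqrt n$.

Under the other law, $A$ is distributed as
\[
\tfrac{\beta(1+\beta)}2\|Z\|^2-\alpha(1+\beta)^{3/2}\langle x,Z\rangle+\alpha^2\|x\|^2(1+\tfrac\beta2).
\]
Its mean is $n\beta/2+s^2(1+\mathrm{O}(\beta))$ and its standard deviation is $s(1+\mathrm{O}(\beta))$. Since $\beta=\mathrm{O}(n^{-1/2})$ and $s=\mathrm{O}(1)$, Lemma~\ref{lem:gauss}(i) shows that $E$ has probability $\Qf(t-s)+\mathrm{O}(n^{-1/2})$, uniformly in $t$. Finally, $\Qf(t-s)\le f_{s_0}(\Qf(t))$.
\end{proof}

\noindent\textbf{Step 3.} Average \eqref{eq:roc} over $x\sim Q_i$, with $E=\mathcal D_i^c$ and with $E=\mathcal D_j$. Jensen's inequality gives
\begin{align*}
\widetilde{\mathrm P}_{\mathrm I}&\le f_{s_0}(\varepsilon+c/\sqrt n)+c/\sqrt n,\\
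\widetilde{\mathrm P}_{\mathrm{II}}&\le f_{s_0}(\delta+c/\sqrt n)+c/\sqrt n.
\end{align*}
Here $s_0\sim\mu$, the sequence $\mu$ is bounded, and $n^{-1/2}=\mathrm{o}(\mu)$. This proves Theorem~\ref{th1}(a).\qed

\medskip
\noindent\emph{Proof of converse.} Fix an arbitrary $m$-point quantizer. Let $X\sim\nu$, let $\hat X\sim T(\cdot|X)$ be its quantized value, and let $Y=\hat X+Z$ and $Y'\sim F(\cdot|Y)$.

\medskip
\noindent\textbf{Step 1.} A front end could pass threshold tests by concentrating its output on a few favorable points. We first remove the set where it concentrates.

Let $\mathcal B$ be the positive set in a Hahn decomposition of the signed measure $qF-n^4q$. Then $q(\mathcal B)\le n^{-4}$, so Lemma~\ref{lem:gauss}(iii) gives
\begin{equation}
\nu W(\mathcal B)\le n^{-3}.\label{eq:B}
\end{equation}
Moreover, for all $v\in\mathcal V$, $\gamma'\in\mathbb R$ and $E\subset\mathcal B^c$,
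\begin{multline}
\Pr\big(Y'\in E,\ i(v;Y)\le\gamma'\,\big|\,\hat X=v\big)\\
\le e^{\gamma'}(qF)(E)\le n^4e^{\gamma'}q(E).\label{eq:dp}
\end{multline}
For $t$ in a bounded interval, put $\gamma=n\Cp+t\sqrt{n\Vd}$ and
\[
\mathcal A_x=\{y\notin\mathcal B:i(x;y)\ge\gamma\}.
\]
By \eqref{eq:B} and Lemma~\ref{lem:gauss}(ii),
\begin{equation}
\int W(\mathcal A_x|x)\,d\nu(x)=\Qf(t)+\mathrm{O}(n^{-1/2}).\label{eq:true}
\end{equation}
The next lemma is the main estimate of the converse.

\begin{lemma}\label{lem:key}
Uniformly over quantizers and over bounded $t$,
\begin{equation}
\int\Wt(\mathcal A_x|x)\,d\nu(x)\le\Qf\big(t+(1-\mathrm{o}(1))\mu\big).\label{eq:key}
\end{equation}
\end{lemma}

Steps 2 and 3 prove the lemma. They combine the average radius of a list, familiar from multiple packing \cite{BF}, with the convexity count of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

\medskip
\noindent\textbf{Step 2.} We show that inputs with a common quantized value are spread out. Put
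\[
k=\Big\lceil\sqrt{\Delta/\log n}\Big\rceil,\qquad
\tau=\Delta\Big(1-\frac1k\Big)^2k^{-1/(k-1)}.
\]
Then $k\to\infty$, $k=\mathrm{O}(n^{1/4})$, $k\log n=\mathrm{o}(\Delta)$ and $\tau\sim\Delta$.

Given $\hat X$, draw $X_1,\dots,X_k$ independently from the conditional law of $X$, and independently of $(Y,Y')$. Let $\bar X$ be their average, and put $\Sigma=\sum_j\|X_j-\bar X\|^2$.

Call $v\in\mathcal V$ \emph{frequent} if $\Pr(\hat X=v)\ge1/(nm)$. The other points have total probability at most $1/n$. Given a frequent value of $\hat X$, the density of each $X_j$ is at most $n^2m(2\pi eP)^{-n/2}$, by Lemma~\ref{lem:gauss}(iii).

Fix $X_1$. As a quadratic form in the differences $X_j-X_1$, $2\le j\le k$, the quantity $\Sigma$ has matrix $(\mathrm I_{k-1}-\frac1k\mathbf 1\mathbf 1^{\mathsf T})\otimes\Id$. Its determinant is $k^{-n}$. The ellipsoid $\{\Sigma\le2k\tau\}$ therefore has volume at most
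\[
k^{n/2}\Big(\frac{4\pi ek\tau}{n(k-1)}\Big)^{n(k-1)/2}.
\]
Multiply by the $(k-1)$th power of the density bound, and substitute $m=(nP/2\Delta)^{n/2}$. For every frequent $v$ we obtain
\begin{align}
\Pr(\Sigma\le2k\tau\mid\hat X=v)
&\le\big(n^2(1-1/k)^{n/2}\big)^{k-1}\nonumber\\
&\le n^{-k}.\label{eq:spread}
\end{align}

\noindent\textbf{Step 3.} The geometric mean of Gaussian densities satisfies
\[
\prod_{j=1}^k\varphi_{X_j}(y)^{1/k}=e^{-\Sigma/(2k)}\varphi_{\bar X}(y).
\]
On $\bigcap_j\mathcal A_{X_j}$ the left side is at least $e^\gamma q(y)$. Integrating over this set gives
\begin{equation}
q\Big(\bigcap_{j=1}^k\mathcal A_{X_j}\Big)\le e^{-\gamma-\Sigma/(2k)}.\label{eq:inter}
\end{equation}

Put $\gamma'=\gamma+\tau-(k+4)\log n$. Let $G$ be the event that $\hat X$ is frequent and $i(\hat X;Y)\le\gamma'$, and let $p=\Pr(G,\,Y'\in\mathcal A_X)$. Given $(\hat X,Y,Y')$, the events $\{Y'\in\mathcal A_{X_j}\}$ are independent and have the same probability as $\{Y'\in\mathcal A_X\}$. By Jensen's inequality,
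\[
p^k\le\Pr\Big(G,\ Y'\in\bigcap_{j=1}^k\mathcal A_{X_j}\Big).
\]
The part with $\Sigma\le2k\tau$ is bounded by \eqref{eq:spread}. For the rest, condition on $\hat X,X_1,\dots,X_k$ and apply \eqref{eq:dp} and \eqref{eq:inter}. This yields
\[
p^k\le n^{-k}+n^4e^{\gamma'-\gamma-\tau}=2n^{-k},
\]
so $p\le2/n$. Hence, by Lemma~\ref{lem:gauss}(ii),
\begin{align*}
\Pr(Y'\in\mathcal A_X)&\le\Pr\big(i(\hat X;Y)>\gamma'\big)+3/n\\
&\le\Qf\Big(t+\frac{\gamma'-\gamma}{\sqrt{n\Vd}}\Big)+\mathrm{O}(n^{-1/2}).
\end{align*}
Since $\gamma'-\gamma\sim\Delta$ and $n^{-1/2}=\mathrm{o}(\mu)$, Lemma~\ref{lem:key} follows.

\medskip
\noindent\textbf{Step 4.} We turn the sets $\mathcal A_x$ into an ID code. Let $\theta$ be the left side of \eqref{eq:key}, and put
\[
\mathcal G=\Big\{x\in\mathcal S:W(\mathcal B|x)\le\tfrac1n,\ \Wt(\mathcal A_x|x)\le\theta+\tfrac1n\Big\}.
\]
Markov's inequality and \eqref{eq:B} give
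\[
\nu(\mathcal G)\ge\frac1{n+1}-\frac1{n^2}\ge\frac1{2n}.
\]
Choose $t$ with $\Qf(t)=1-\varepsilon+c/\sqrt n$. By Lemma~\ref{lem:gauss}(ii), if $c$ is large enough, then $W(\mathcal A_x|x)\ge1-\varepsilon$ for all $x\in\mathcal G$. With this choice,
\[
\gamma=n\Cp-\sqrt{n\Vd}\,\Qf^{-1}(\varepsilon)-\mathrm{O}(1).
\]

Let $M=\lfloor e^\gamma/(32n^3)\rfloor$, and draw $2M$ independent codewords $x_j$ from $\nu(\cdot\,|\,\mathcal G)$. For every $y$, Markov's inequality and $\nu W\le nq$ give $\Pr(y\in\mathcal A_{x_j})\le2n^2e^{-\gamma}$. Therefore each of the quantities
\[
\ell_j=\sum_{l\ne j}\big(W(\mathcal A_{x_l}|x_j)+\Wt(\mathcal A_{x_l}|x_j)\big)
\]
has mean at most $1/(4n)$. So some realization has $M$ codewords with $\ell_j\le1/(2n)$. We keep only these.

Following \cite{AD}, we assign to the messages subsets with small intersections. Form $L=\lfloor M/(4n)\rfloor$ disjoint groups of $4n$ codewords. A \emph{transversal} contains one codeword from each group. By the Chernoff bound, a uniformly random transversal shares more than $L/(2n)$ codewords with a given one with probability at most $e^{-L/(12n)}$. Greedy selection thus gives $N\ge e^{L/(12n)}$ transversals $\mathcal C_i$, any two of which share at most $L/(2n)$ codewords. This proves \eqref{eq:size}.

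Let $Q_i$ be uniform on $\mathcal C_i$, and let $\mathcal D_i=\bigcup_{x\in\mathcal C_i}\mathcal A_x$. Then $\mathrm{P_I}\le\varepsilon$ and $\mathrm{P_{II}}\le\frac1{2n}+\frac1{2n}=\frac1n$. After quantization, every message satisfies
\[
Q_i\Wt(\mathcal D_i)\le\theta+\tfrac1n+\tfrac1{2n}.
\]
Since $t=-\Qf^{-1}(\varepsilon)-\mathrm{O}(n^{-1/2})$, Lemma~\ref{lem:key} now gives \eqref{eq:conv}. This proves Theorem~\ref{th1}(b).\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{th2}.} (i) Choose $m$ so that $\mu\to\mu_0\in(0,\infty)$. Since $\sup_p(f_s(p)-p)=1-2\Qf(s/2)$, Lemma~\ref{lem:roc} gives a quantizer with error at most $1-2\Qf(\mu_0/2)+\mathrm{o}(1)$. Conversely, take $t=-\mu_0/2$ in \eqref{eq:true} and \eqref{eq:key}. Their difference shows that every $m$-point quantizer has error at least $1-2\Qf(\mu_0/2)-\mathrm{o}(1)$.

This limit is increasing in $\mu_0$ and equals $\xi$ at $\mu_0=2z$. By \eqref{eq:Delta},
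\[
\log m=\frac n4\log n+\frac n2\log\frac{P}{2\mu_0\sqrt\Vd}+\mathrm{o}(n).
\]
Letting $\mu_0$ approach $2z$ from either side proves \eqref{eq:mstar}.

(ii) Choose $m$ so that $\Delta/\sqrt{n\Vd_0}\to\mu_0\in(0,\infty)$. Repeat the achievability proof with $b=1$. Now $\alpha\sim\sigma^2/(2P)$ and $\beta=\sigma^2$, so $s_0\to\mu_0$. The error is again at most $1-2\Qf(\mu_0/2)+\mathrm{o}(1)$.

For the converse, put $r^2=2\Delta(1-n^{-1/2})$. The balls of radius $r$ around the points of $\mathcal V$ have total $\nu$-measure at most $n(1-n^{-1/2})^{n/2}<1$. So some $x\in\mathcal S$ is at distance at least $r$ from all of $\mathcal V$. Put $\lambda=1+1/(2P)$. For every $v\in\mathcal V$,
\begin{align*}
\|v-\lambda x\|^2&=\lambda\|v-x\|^2+(\lambda-1)(\lambda\|x\|^2-\|v\|^2)\\
&\ge\|x-\lambda x\|^2+\lambda r^2-(\lambda-1).
\end{align*}
The statistic $\|y-\lambda x\|^2$ is noncentral chi-square under each $W(\cdot|v)$, and this law increases stochastically with its noncentrality. Under $W(\cdot|x)$ its variance is asymptotic to $n/\Vd_0$. Every $v\in\mathcal V$ raises the noncentrality by at least $(1-\mathrm{o}(1))\Delta/\Vd_0$, which is $\mu_0-\mathrm{o}(1)$ standard deviations. By Lemma~\ref{lem:gauss}(i), a threshold halfway between shows that the error is at least $1-2\Qf(\mu_0/2)-\mathrm{o}(1)$. Conclude as in (i).

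(iii) We have $\tv(W(\cdot|x),W(\cdot|v))=1-2\Qf(\|x-v\|/2)$. Hence $m^*$ is the least number of balls of radius $2z$ that cover $\mathcal X$; their centers can be projected into $\mathcal X$. Comparing volumes gives $m^*\ge(nP/4z^2)^{n/2}$. Rogers \cite{Rog} proved that, for $n\ge9$, a ball of radius $\rho>1$ can be covered by at most $cn^{5/2}\rho^n$ unit balls. This gives the matching upper bound.

(iv) Fix an integer $J>2/(1-\xi)$ and a constant $r$ with $J\,\Qf(r/2)\le(1-\xi)/2$. Suppose that $T$ maps $J$ points $x_j$, at pairwise distances at least $r$, to the same value. Their nearest-neighbor regions $E_j$ are disjoint and satisfy $W(E_j|x_j)\ge(1+\xi)/2$. The common law $\Wt(\cdot|x_j)$ would then give mass at least $(1-\xi)/2$ to each of the $J$ regions, which is impossible.

Hence every cell of $T$ is covered by $J$ balls of radius $r$, and $Jm\ge(nP/r^2)^{n/2}$. The upper bound follows from (iii).\qed

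\begin{remark}
The lower bounds concern quantizers that are fixed before the code, as in the converse proofs of \cite{Han,Liu}. An alphabet chosen together with the code can be much smaller. For instance, the code built in Step 4 uses at most $e^{n\Cp+\mathrm{O}(\sqrt n)}$ distinct inputs.
\end{remark}

\section{Conclusion}
We have determined the limits of code-independent input quantization for identification via the AWGNC. For $\log n\ll\Delta=\mathrm{O}(\sqrt n)$, the best quantizer with $m$ points costs $(1+\mathrm{o}(1))\Delta$ nats in the worst case, where $\Delta=\frac{nP}{2}m^{-2/n}$. At a fixed error, randomization at the sender halves the leading term of $\log m$. Among all front ends, a constant gain is optimal up to $\mathrm{o}(n)$ in $\log m$.

Two questions remain. The first is the exact cost when $\Delta=\mathrm{O}(\log n)$. The second is whether $n^{n/4}e^{\mathrm{O}(n)}$ points are still needed at small error when the sender's quantizer is fixed but the decoders may be redesigned for each code.

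\end{document}
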